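# Time-Consistent Open-Loop Stackelberg Equilibria with Nonquadratic Costs and Additive Noise: A Riccati Criterion at Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Stackelberg differential games with linear dynamics, additive noise and two time-inconsistent players. Control costs are quadratic. State costs are general functions, with bounded second derivatives, of the state and its conditional expectation, and they may depend on the initial time. The follower is unconstrained and is assumed to be regular, meaning that his Riccati equation is uniformly solvable; we verify this for several classes of convex costs. We first obtain a necessary and sufficient condition for a time-consistent open-loop equilibrium. We then take the noise to be nondegenerate, and call the game well posed if every initial pair has exactly one equilibrium, with a uniform linear bound in the initial state. The game is well posed, in any dimension and with no further restriction on the horizon, if the leader's controls are bounded or his state cost is subquadratic. An asymptotically linear-quadratic game is well posed if and only if three deterministic Riccati equations, built only from its behavior at infinity, have a bounded solution. The leader's state cost need not be convex, and its nonquadratic part need not be small. An example shows that the growth threshold is sharp and that uniqueness can fail without noise.

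**Index Terms.** Stackelberg differential games, time inconsistency, equilibrium control, mean-field type costs, nonsymmetric Riccati equations.

## I. Introduction

A plan is time consistent if its author still wishes to follow it at later dates. In a leader-follower game this can fail for three reasons:

1. the costs depend on the time at which they are evaluated, as with nonexponential discounting [2];
2. conditional expectations enter the costs nonlinearly [3], [4], [5];
3. the leader announces future actions in order to influence the follower's present ones, and this motive disappears once the follower has acted [6].

One response is to assume that the leader can commit. Precommitted open-loop solutions are studied in [7] for linear-quadratic (LQ) games and in [8], [9] for nonlinear games. Another is to look for an *equilibrium control*, which cannot be improved to first order by a deviation of short duration. For one decision maker, the open-loop version of this notion is developed in [3], [4], [5]. Outside the LQ class it leads to flows of forward-backward stochastic differential equations (FBSDEs), which are solved on short horizons in [10]. Closed-loop equilibria, a different notion, are treated in [11] for controlled FBSDEs and in [12] for LQ Stackelberg games.

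Moon and Yang [1] introduced the time-consistent open-loop Stackelberg equilibrium for LQ games in which both players are time inconsistent. They gave a sufficient condition for the leader, and a feedback representation that presupposes the solvability of nonsymmetric Riccati equations. They left necessity, uniqueness and solvability open, and solvability is still described as unclear in [12]. For deterministic LQ difference games, Ni, Liu and Zhang [13] characterize existence and uniqueness by Riccati-like equations. We know of no existence or uniqueness theorem for this equilibrium with nonquadratic costs or control constraints.

### A. Problem Statement and Main Results of the Paper

We keep the equilibrium notion of [1]. We allow nonquadratic state costs with bounded second derivatives, and a closed convex constraint on the leader's control. The results are as follows.

(i) A *regular* follower has exactly one equilibrium response to each control of the leader (Theorem 1). Regularity extends the follower's Riccati assumption in [1]. It holds on every horizon for several classes of convex costs (Proposition 2).

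(ii) For a regular follower, the equilibria of the game are exactly the solutions of a forward-backward system that contains a stochastic Riccati equation (Theorem 2).

(iii) If, in addition, the noise is nondegenerate, a linear a priori bound implies both existence and uniqueness among all adapted controls. The bound holds when the leader's controls are bounded or his state cost is subquadratic (Theorem 3).

(iv) With a regular follower and nondegenerate noise, an asymptotically LQ game is well posed if and only if the Riccati equations of its LQ part are solvable (Theorem 4).

By (iv), the Riccati equations decide well-posedness for a whole class of nonlinear games. Within that class, neither the size of the noise nor the shape of the leader's cost on bounded sets has any effect. Our noise is additive, whereas the noise in [1] multiplies the state and the controls. We make no claim about the latter case.

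That nondegenerate noise can make an FBSDE globally solvable goes back to Ma, Protter and Yong [14] and Delarue [15]; Nam and Xu [16] allow measurable coefficients. In those results the backward component is bounded, or the forward drift has a bound independent of it. Here the backward component grows linearly and enters the drift linearly, so solutions can cease to exist. We borrow continuation by decoupling fields from [15], [17], and contraction through Girsanov's theorem from the McKean–Vlasov literature [18]. Linearization at infinity is a classical device for existence theorems [19]. The main new estimate (Proposition 3) shows that the length of a continuation step, for uniqueness as well as existence, depends only on the slope of the decoupling field at infinity.

Section II formulates the game. Sections III and IV treat the follower and the leader. Section V gives an example, and Section VI concludes. The longer proofs are in the appendices.

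*Notation.* $W$ is an $n$-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)$. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$, $\|Z\|_t=(\mathbb E_t|Z|^2)^{1/2}$ and $|z|_R^2=z^\top Rz$. The space $\mathcal S[a,T]$ consists of the continuous adapted processes with $\mathbb E\sup|x|^2<\infty$. Conditional expectations that depend on parameters are taken in jointly measurable versions, progressive in $t$. The measure $\mu$ is Lebesgue measure plus a unit mass at $T$, and $\int_t^T\cdots d\mu$ is an integral over $s\in[t,T]$. The constants $C,c>0$ may change from line to line.

## II. Problem Statement

The state takes values in $\mathbb R^n$ and satisfies

$$dx(s)=[A(s)x(s)+B_1(s)u(s)+B_2(s)v(s)]\,ds+\sigma\,dW(s),\tag{1}$$

where $\sigma$ is a constant $n\times n$ matrix. Controls are progressively measurable and square integrable. The leader's control $u_1=u$ takes values in a nonempty closed convex set $U_1\subset\mathbb R^{m_1}$. The follower's control $u_2=v$ takes values in $U_2=\mathbb R^{m_2}$. At time $t$, player $i$ has the cost

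$$J_i(t,x(t);u,v)=\mathbb E_t\Big[\int_t^T f_i(s,t,x(s),\mathbb E_tx(s))\,d\mu+\frac12\int_t^T\big(|u_i(s)|^2_{R_i(s,t)}+|\mathbb E_tu_i(s)|^2_{\bar R_i(s,t)}\big)ds\Big].\tag{2}$$

Thus $f_i(T,t,\cdot,\cdot)$ is the terminal cost. The following assumption is in force throughout.

**(A1)** The matrices $A,B_i,R_i,\bar R_i$ are deterministic and continuous, with $R_i>0$ and $R_i+\bar R_i>0$. Each $f_i(s,t,x,m)$ is Borel and is $C^2$ in $(x,m)$. The functions $f_i(s,t,0,0)$, $\nabla f_i(s,t,0,0)$ and $\nabla^2f_i$ are bounded, and $\nabla^2f_2$ is uniformly Lipschitz in $m$.

Given controls $w,\tilde w$ of one player, let $w^\epsilon$ equal $\tilde w$ on $[t,t+\epsilon)$ and $w$ elsewhere. Costs along a trajectory are random. We write $Z_\epsilon\ge-o(\epsilon)$ if the negative part of $Z_\epsilon/\epsilon$ tends to zero in probability. The next definition is [1, Definition 2], with the lower limits read in this sense.

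**Definition 1.** Let $x$ be the state generated by $(u,v)$.

(i) The control $v$ is an *equilibrium response* to $u$ from $x(a)=\zeta\in L^2(\mathcal F_a)$ if, for almost every $t\in[a,T)$ and every $\tilde v$,
$$J_2(t,x(t);u,v^\epsilon)-J_2(t,x(t);u,v)\ge-o(\epsilon).$$
When this response exists and is unique, it is denoted by $\alpha[u;a,\zeta]$.

(ii) The pair $(u,v)$ is a *time-consistent Stackelberg equilibrium* from $(t_0,x_0)\in[0,T)\times\mathbb R^n$ if $v=\alpha[u;t_0,x_0]$ and, for almost every $t\in[t_0,T)$ and every $\tilde u$,
$$J_1\big(t,x(t);u^\epsilon,\alpha[u^\epsilon;t,x(t)]\big)-J_1(t,x(t);u,v)\ge-o(\epsilon).$$

**Definition 2.** The game is *well posed* if every $(t_0,x_0)$ has exactly one equilibrium and, with $C$ independent of $(t_0,x_0)$,

$$\mathbb E\int_{t_0}^T|u|^2ds\le C(1+|x_0|^2).\tag{3}$$

## III. Follower's Equilibrium Control

Let $\Phi(s,t)$ be the transition matrix of $A$, and put
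$$\widehat R_i(t)=R_i(t,t)+\bar R_i(t,t),\qquad S_2=B_2\widehat R_2^{-1}B_2^\top,\qquad k_i=\nabla_xf_i+\nabla_mf_i,$$
$$\hat u_i(t,y)=\operatorname*{argmin}_{z\in U_i}\Big\{\tfrac12|z|^2_{\widehat R_i(t)}+y^\top B_i(t)z\Big\}.$$
The point $\hat u_i(t,y)$ is the $\widehat R_i(t)$-projection of $-\widehat R_i^{-1}B_i^\top y$ onto $U_i$. It is therefore uniformly Lipschitz in $y$ and bounded at $y=0$. For a process $x$, define the marginal cost
$$g_i^x(s,t)=\nabla_xf_i+\mathbb E_t[\nabla_mf_i],$$
where the derivatives are evaluated at $(s,t,x(s),\mathbb E_tx(s))$.

We begin with a lemma that serves both players. Call $t<T$ a *Lebesgue point* of a control $w$ if $w(t)\in L^2$ and $\epsilon^{-1}\mathbb E\int_t^{t+\epsilon}|w(s)-w(t)|^2ds\to0$. Almost every $t$ is one, by the differentiation theorem for $L^2(\Omega)$-valued functions. Set
$$I_\epsilon=\int_t^{t+\epsilon}(\tilde w-w)\,ds,\qquad D_\epsilon=\mathbb E_t\int_t^{t+\epsilon}|\tilde w-w|^2ds,\qquad\gamma_\epsilon=(\epsilon D_\epsilon)^{1/2}.$$

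**Lemma 1.** Let $t$ be a Lebesgue point of player $i$'s control $w$, and let $\Gamma$ be a bounded measurable matrix process on $[t,T]$. Suppose that for every $\tilde w$ the resulting change $\delta x$ of the state satisfies, uniformly in $s$,

$$\|\delta x(s)\|_t\le C\gamma_\epsilon\quad(s\ge t),\qquad\|\delta x(s)-\Gamma_\epsilon(s)B_i(t)I_\epsilon\|_t\le o(1)\gamma_\epsilon\quad(s\ge t+\epsilon),\tag{4}$$

where the $\Gamma_\epsilon$ are uniformly bounded and $\Gamma_\epsilon(s)\to\Gamma(s)$ in probability. Then player $i$'s inequality in Definition 1 holds at $t$ for all $\tilde w$ if and only if
$$w(t)=\hat u_i\Big(t,\ \mathbb E_t\int_t^T\Gamma(s)^\top g_i^x(s,t)\,d\mu\Big)\quad\text{a.s.}$$

*Proof.* See Appendix A. ∎

**Proposition 1.** The control $v$ is an equilibrium response to $u$ if and only if $v=-\widehat R_2^{-1}B_2^\top p^x$ almost everywhere, where

$$p^x(t)=\mathbb E_t\int_t^T\Phi(s,t)^\top k_2(s,t,x(s),\mathbb E_tx(s))\,d\mu.\tag{5}$$

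*Proof.* Here $\delta x(s)=\int_t^s\Phi(s,r)B_2(v^\epsilon-v)\,dr$, so (4) holds with $\Gamma_\epsilon=\Gamma=\Phi(\cdot,t)$. Also $\mathbb E_tg_2^x=\mathbb E_tk_2$. ∎

Responses thus correspond to solutions $x\in\mathcal S[a,T]$ of

$$dx=[Ax+B_1u-S_2p^x]\,ds+\sigma\,dW,\qquad x(a)=\zeta.\tag{6}$$

For $x,x'\in\mathcal S[a,T]$, let $x_\theta=x+\theta(x'-x)$ and
$$H^{x,x'}(s,t)=\int_0^1\big(\partial_xk_2+\mathbb E_t[\partial_mk_2]\big)\,d\theta,$$
with the derivatives evaluated at $(s,t,x_\theta(s),\mathbb E_tx_\theta(s))$. These kernels are uniformly bounded, and

$$p^{x'}(t)-p^x(t)=\mathbb E_t\int_t^T\Phi(s,t)^\top H^{x,x'}(s,t)\,(x'-x)(s)\,d\mu.\tag{7}$$

For a bounded progressive matrix process $P$, let $\Xi_P(s,t)$ be the pathwise transition matrix of $A-S_2P$. The *follower's Riccati equation* with kernel $H$ is

$$P(t)=\mathbb E_t\int_t^T\Phi(s,t)^\top H(s,t)\,\Xi_P(s,t)\,d\mu.\tag{8}$$

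Gronwall's inequality gives

$$|\Xi_P(s,t)|\le C,\qquad|\Xi_P(s,t)-\Xi_{P'}(s,t)|\le C\int_t^s|P-P'|\,dr,\tag{9}$$

where $C$ depends on $P,P'$ only through bounds for $\int|P|$ and $\int|P'|$. The value $P(T)$ is explicit. By (9) and the contraction principle, a bounded solution of (8) on $[a,T]$ extends to the left by a length that depends only on its bound.

**(A2)** The follower is *regular*: there is $L$ such that, for all $a$ and all $x,x'\in\mathcal S[a,T]$, equation (8) with $H=H^{x,x'}$ has a solution on $[a,T]$ with $|P|\le L$.

If $f_2$ is quadratic, then $H$ is deterministic and (8) is the integrated form of the follower's Riccati equation in [1] without multiplicative noise. In that case (A2) just asks that this equation be solvable. The next result gives cases in which nothing needs to be checked.

**Proposition 2.** Condition (A2) holds, whatever $T$ is, in each of the following cases.

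(a) $n=1$ and $f_2=\varphi(s,t,x)+\frac12\bar Q(s,t)m^2$, with $\varphi_{xx}+\bar Q\ge0$.

(b) $f_2=\lambda(s-t)\big[\varphi(s,x)+\frac12|m|^2_{\bar Q(s)}\big]$, with $\nabla^2\varphi+\bar Q\ge0$ and $\lambda(\tau)=e^{-\beta\tau}$.

(c) $f_2$ is as in (b), except that $\lambda(\tau)=e^{-\beta\tau}\lambda_0(\tau)$ with $\lambda_0\ge0$ continuous and nonincreasing and $\lambda_0(0)=1$. In addition, $A$ and $S_2$ are constant and $AS_2+S_2A^\top\le\beta S_2$.

*Proof.* See Appendix B. ∎

For example, (c) covers hyperbolic discounting in any dimension when $S_2=I$ and $A+A^\top\le0$.

**Lemma 2.** Let $P,P'$ be bounded solutions of (8) on $[a,T]$ with kernels $H,H'$.

(i) With $h(t)=\mathbb E\int_t^T|H-H'|(s,t)\,d\mu$, we have $\mathbb E|P(t)-P'(t)|\le C\big(h(t)+\int_t^Th\,dr\big)$. In particular, bounded solutions are unique.

(ii) Write $\pi_\xi(t)=\mathbb E_t\int_t^T\Phi(s,t)^\top H(s,t)\xi(s)\,d\mu$. Suppose that $\xi\in\mathcal S[a,T]$ satisfies $\dot\xi=A\xi-S_2\pi_\xi+\phi$, with $\phi$ progressive and square integrable. Then $e=\pi_\xi-P\xi$ satisfies

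$$\xi(s)=\Xi_P(s,t)\xi(t)+\int_t^s\Xi_P(s,r)(\phi-S_2e)\,dr,\qquad|e(t)|\le C\,\mathbb E_t\int_t^T|\phi|\,dr.\tag{10}$$

*Proof.* For (i), subtract the equations and use (9) and Gronwall's inequality. The identity in (10) is variation of constants. Insert it into $\pi_\xi(t)$. By (8), its first term contributes $P(t)\xi(t)$, so $|e(t)|\le C\mathbb E_t\int_t^T(|\phi|+|e|)\,dr$. Iterating this inequality with the tower property gives the bound. ∎

**Theorem 1.** Assume (A1) and (A2). For all $a$, $\zeta\in L^2(\mathcal F_a)$ and $u$, there is exactly one equilibrium response. Its state satisfies

$$\mathbb E\sup_{[a,T]}|x|^2\le C\Big(1+\mathbb E|\zeta|^2+\mathbb E\int_a^T|u|^2ds\Big).\tag{11}$$

*Proof.* Let $x,x'$ solve (6) with the same $u$ and initial values $\zeta,\zeta'$. By (7) and Lemma 2(ii) with $\phi=0$, we have $\sup|x'-x|\le C|\zeta'-\zeta|$, with $C$ independent of $a$. This proves uniqueness.

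Suppose that (6) is solvable on $[a,T]$ for every $\zeta$, as it trivially is for $a=T$. Given $x\in\mathcal S[a-\delta,a]$, continue it by the solution starting from $(a,x(a))$, and compute $p^x$ on $[a-\delta,a]$. Then solve the linear equation (6) on that interval with this $p^x$ and the prescribed initial value. This defines a map of $\mathcal S[a-\delta,a]$ with Lipschitz constant at most $C\delta$. For a small $\delta$ independent of $a$, its fixed point gives a solution on $[a-\delta,T]$. Finitely many steps prove existence.

For (11), take $H=H^{0,x}$, $\omega=\sigma(W-W(a))$ and $\xi=x-\omega$. By (7), $p^x=p^0+\pi_\xi+\pi_\omega$, and $p^0$ is bounded. Now apply (10) with $\phi=A\omega+B_1u-S_2(p^0+\pi_\omega)$. ∎

## IV. Leader's Equilibrium Control

For $Y=(p,y)$, let $b(s,x,Y)=A(s)x+B_1(s)\hat u_1(s,y)-S_2(s)p$. Consider the system

$$\begin{cases}
dx=b(s,x,Y)\,ds+\sigma\,dW,\qquad x(t_0)=x_0,\\[2pt]
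p(t)=\mathbb E_t\int_t^T\Phi(s,t)^\top g_2^x(s,t)\,d\mu,\\[2pt]
y(t)=\mathbb E_t\int_t^T\Xi_P(s,t)^\top g_1^x(s,t)\,d\mu,\\[2pt]
P(t)=\mathbb E_t\int_t^T\Phi(s,t)^\top H^{x,x}(s,t)\,\Xi_P(s,t)\,d\mu.
\end{cases}\tag{12}$$

A solution is required to have $x\in\mathcal S[t_0,T]$ and $P$ bounded. Under (A2), Lemma 2(i) then gives $|P|\le L$. We abbreviate the last three equations as $(Y,P)(t)=\mathcal G_t(x,P)$.

**Theorem 2.** Assume (A1) and (A2), with $\sigma$ arbitrary. A pair $(u,v)$ is an equilibrium from $(t_0,x_0)$ if and only if $u=\hat u_1(\cdot,y)$ and $v=-\widehat R_2^{-1}B_2^\top p$ almost everywhere, for some solution of (12).

*Proof.* Fix $u$. Let $x$ be the state under the response to $u$, and define $p,P,y$ by the last three equations of (12). We must show that the leader's inequality holds for almost every $t$ exactly when $u=\hat u_1(\cdot,y)$ almost everywhere.

Let $t$ be a Lebesgue point of $u$. Let $x^\epsilon$ solve (6) with control $u^\epsilon$ from $(t,x(t))$, and let $P^\epsilon$ solve (8) on $[t,T]$ with kernel $H^{x,x^\epsilon}$. By (7), Lemma 2(ii) applies to $\delta x=x^\epsilon-x$ with $\phi=B_1(u^\epsilon-u)$. It gives
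$$\delta x(s)=\int_t^s\Xi_{P^\epsilon}(s,r)\big[B_1(u^\epsilon-u)-S_2e\big]\,dr,$$
where $\|e(r)\|_t\le C\gamma_\epsilon$, and $e=0$ after $t+\epsilon$. The term containing $e$ therefore has norm at most $C\epsilon\gamma_\epsilon$. Moreover, $B_1$ is continuous and $|\Xi_{P^\epsilon}(s,r)-\Xi_{P^\epsilon}(s,t)|\le C\epsilon$ for $r\le t+\epsilon$. Hence (4) holds with $\Gamma_\epsilon=\Xi_{P^\epsilon}(\cdot,t)$.

Since $\mathbb E\gamma_\epsilon^2\to0$, we have $x^\epsilon(s)\to x(s)$ in $L^2$. The second derivatives of $f_2$ are bounded and continuous, so $H^{x,x^\epsilon}(s,r)\to H^{x,x}(s,r)$ in $L^1$ for each $(s,r)$. Lemma 2(i), dominated convergence and (9) give $\Gamma_\epsilon(s)\to\Xi_P(s,t)$ in $L^1$. Lemma 1 completes the proof. ∎

For quadratic costs, $U_1=\mathbb R^{m_1}$ and no noise, the condition on $u$ is the sufficient condition of [1, Theorem 2].

From now on $\sigma$ is invertible. A *field* on $[a,T]$ is a Borel function $\Theta=(\mathbf Y,\mathbf P)$ of $(t,x)$ such that $\mathbf Y=(\mathbf p,\mathbf y)$ has uniform linear growth and $\mathbf P$ is bounded. It generates the equation

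$$dX=b(s,X,\mathbf Y(s,X))\,ds+\sigma\,dW.\tag{13}$$

We use Veretennikov's theorem [20]: an SDE with bounded Borel drift and constant invertible diffusion matrix has a pathwise unique strong solution. By stopping, the same holds for Borel drifts of linear growth. Thus (13) has a solution $X^{t,x}$ from each $(t,x)$. By the usual consequences of uniqueness [21, Ch. 5], these solutions form a measurable Markov family. Moreover, given $\mathcal F_t$, every weak solution $X$ has the law of $X^{t,x}$ with $x=X(t)$.

Define
$$\mathcal T\Theta(t,x)=\mathcal G_t\big(X^{t,x},\mathbf P(\cdot,X^{t,x})\big).$$
This quantity is deterministic, because $X^{t,x}$ is independent of $\mathcal F_t$. If $\mathcal T\Theta=\Theta$, the Markov property shows that $X^{t,x}$ and $\Theta(\cdot,X^{t,x})$ solve (12). In particular $|\mathbf P|\le L$.

We call $\Theta$ a *decoupling field* on $[a,T]$ if $\mathcal T\Theta=\Theta$ and every solution of (12), from any initial pair, satisfies
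$$(Y,P)(t)=\Theta(t,x(t))\quad\text{a.s., for each }t\ge\max(a,t_0).$$
Such a field exists trivially for $a=T$. If one exists on $[a,T]$, then Theorem 2 and pathwise uniqueness show that each initial pair with $t_0\ge a$ has exactly one equilibrium, namely

$$u(s)=\hat u_1\big(s,\mathbf y(s,x(s))\big),\qquad v(s)=-\widehat R_2(s)^{-1}B_2(s)^\top\mathbf p(s,x(s)).\tag{14}$$

If $a=0$, the linear growth of $\mathbf Y$ gives (3), and the game is well posed.

**Proposition 3.** Assume (A1), (A2) and that $\sigma$ is invertible. For every $\Lambda>0$ there is $\delta>0$, independent of $a$ and $\rho$, with the following property. If a decoupling field on $[a,T]$ satisfies

$$|\mathbf Y(t,x)|\le\Lambda(\rho^2+|x|^2)^{1/2}\tag{15}$$

for some $\rho\ge1$, then it extends to a decoupling field on $[(a-\delta)^+,T]$.

*Proof.* See Appendix C. ∎

**Theorem 3.** Assume (A1), (A2) and that $\sigma$ is invertible. The following are equivalent.

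(i) The game is well posed.

(ii) There is $C$ such that every initial pair that has an equilibrium has one satisfying (3).

(iii) There is a decoupling field on $[0,T]$.

These statements hold if $U_1$ is bounded. They also hold if the leader's state cost is *subquadratic*, meaning that $|\nabla f_1|=o(|x|+|m|)$ at infinity, uniformly in $(s,t)$.

*Proof.* We have seen that (iii) implies (i), and (i) clearly implies (ii). Assume (ii), and let $\Theta$ be a decoupling field on $[a,T]$. For $t\in[a,T)$, the equilibrium from $(t,x)$ exists and is unique, so it satisfies (3). By (11), (12) and $|\mathbf P|\le L$,
$$|\mathbf Y(t,x)|\le C\big(1+\mathbb E\sup|X^{t,x}|\big)\le C(1+|x|),$$
with $C$ independent of $a$. The same bound is immediate at $t=T$. Proposition 3 therefore extends $\Theta$ by a fixed length. Starting from $a=T$, we obtain (iii).

If $U_1$ is bounded, (ii) is immediate. In the subquadratic case, for each $\eta>0$, every equilibrium satisfies
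$$|u(t)|\le C(1+|y(t)|)\le C_\eta+C\eta\,\mathbb E_t\sup|x|.$$
Square, integrate, use (11) and take $\eta$ small. This gives (3). ∎

It remains to treat quadratic growth. We call the game *asymptotically LQ* if the following holds.

**(A3)** $U_1=E+U_0$, where $E$ is a linear subspace and $U_0$ is compact and convex. There are bounded Borel matrices $Q_1,Q_2$ such that, uniformly in $(s,t)$,
$$k_i(s,t,x,x)=Q_i(s,t)x+o(|x|)\quad\text{as }|x|\to\infty,$$
$$(\partial_xk_2+\partial_mk_2)(s,t,x,m)\to Q_2(s,t)\quad\text{as }\min(|x|,|m|)\to\infty.$$

For instance, $f_i$ may be a quadratic form in $(x,m)$ plus $\varphi_i(s,t,x)$, where $\nabla\varphi_i=o(|x|)$ and $\nabla^2\varphi_2\to0$ uniformly.

Let $\Pi(t)$ be the $\widehat R_1(t)$-orthogonal projection onto $E$, and put $S_1=B_1\Pi\widehat R_1^{-1}B_1^\top\ge0$. Since $U_1$ is invariant under translation by $E$, we have $\Pi\hat u_1=-\Pi\widehat R_1^{-1}B_1^\top y$. Also $(I-\Pi)\hat u_1\in(I-\Pi)U_0$. Hence

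$$B_1\hat u_1(t,y)=-S_1y+O(1).\tag{16}$$

The *Riccati equations at infinity* are the deterministic equations

$$\begin{cases}
K_0(t)=\int_t^T\Phi(s,t)^\top Q_2(s,t)\,\Xi(s,t)\,d\mu,\\[2pt]
K_1(t)=\int_t^T\Xi(s,t)^\top Q_1(s,t)\,\Psi(s,t)\,d\mu,\\[2pt]
K_2(t)=\int_t^T\Phi(s,t)^\top Q_2(s,t)\,\Psi(s,t)\,d\mu,
\end{cases}\tag{17}$$

where $\Xi$ and $\Psi$ are the transition matrices of $A-S_2K_0$ and $A-S_1K_1-S_2K_2$. As with (8), a bounded solution on $[a,T]$ is unique and extends to the left by a length that depends only on its bound. The matrix $K_0$ is the follower's sensitivity to the state when the leader's control is frozen, while $K_2$ is his sensitivity in equilibrium.

**Lemma 3.** Assume (A1)–(A3) and that $\sigma$ is invertible. Suppose that a decoupling field and a bounded solution of (17) both exist on $[a,T]$. Then, as $|x|\to\infty$ and uniformly in $t\in[a,T]$,
$$\mathbf P(t,x)\to K_0(t),\qquad\mathbf y(t,x)=K_1(t)x+o(|x|),\qquad\mathbf p(t,x)=K_2(t)x+o(|x|).$$

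*Proof.* See Appendix D. ∎

We can now prove the main result.

**Theorem 4.** Assume (A1)–(A3) and that $\sigma$ is invertible. The game is well posed if and only if (17) has a bounded solution on $[0,T]$. In that case the equilibrium is (14), and the feedback has the asymptotics of Lemma 3.

*Proof.* Suppose that (17) has a bounded solution on $[0,T]$, and put $\Lambda=1+\sup(|K_1|+|K_2|)$. Let $\Theta$ be a decoupling field on $[a,T]$. By Lemma 3, $|\mathbf Y(t,x)|\le\Lambda|x|$ outside some ball, and $\mathbf Y$ is bounded on that ball. So (15) holds for some $\rho$. This $\rho$ may depend on $a$, but $\Lambda$ does not. Proposition 3 therefore extends $\Theta$ by a fixed length, and we reach time $0$ in finitely many steps.

Conversely, suppose that the game is well posed. By Theorem 3, there is a decoupling field on $[0,T]$, with $|\mathbf Y|\le C(1+|x|)$ and $|\mathbf P|\le L$. By Lemma 3, any bounded solution of (17) on any $[a,T]$ satisfies $|K_0|\le L$ and $|K_1|,|K_2|\le C$. The local solution therefore extends to $[0,T]$. ∎

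**Corollary 1.** Under the assumptions of Theorem 4, the game is well posed if $n=1$ and $Q_1,Q_2\ge0$.

*Proof.* Scalar transition functions are positive, so every local solution of (17) is nonnegative. Then $0<\Xi,\Psi\le\Phi$, which bounds the solution a priori. ∎

## V. An Example

Let $n=2$, $A=0$, $B_1=(5,1)^\top$, $B_2=(10,1)^\top$, $R_i=1$ and $\bar R_i=0$. There is no running state cost, and player $i$ has terminal cost $\frac12x_i^2$. All costs are convex, and (A2) holds by Proposition 2(b).

Put $\tau=T-t$, and let $e_1,e_2$ be the coordinate vectors. Then
$$P(t)=\frac{e_2e_2^\top}{1+\tau},\qquad\Xi_P(T,t)=I-\frac{\tau}{1+\tau}B_2e_2^\top.$$
By Theorem 2, the equilibrium conditions are
$$u(t)=\operatorname{Proj}_{U_1}\!\big(-\psi(\tau)\,\mathbb E_tx_1(T)\big),\qquad v(t)=-\mathbb E_tx_2(T),\qquad\psi(\tau)=5\,\frac{1-\tau}{1+\tau}.$$

*Case I: no constraint.* Take expectations in (1). An equilibrium from $(t,x_0)$ must satisfy $x_0=M(\tau)\,\mathbb Ex(T)$, where
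$$M(\tau)=I+\Big(\int_0^\tau\psi\Big)B_1e_1^\top+\tau B_2e_2^\top,\qquad\frac{\det M(\tau)}{1+\tau}=1+25\,\frac{1-\tau}{1+\tau}\big(2\log(1+\tau)-\tau\big).$$
The last expression is at least $1$ on $[0,1]$ and is negative at $3/2$. Let $\tau_*\approx1.24$ be its first zero.

For $T<\tau_*$, taking $K_0=P$ and $\Psi(s,t)=M(T-s)M(T-t)^{-1}$ gives a solution of (17). For $T\ge\tau_*$, there is no equilibrium from $(T-\tau_*,x_0)$ when $x_0$ lies outside the range of $M(\tau_*)$, whatever $\sigma$ is. By Theorem 4, (17) then has no bounded solution on $[0,T]$.

Consequently, for invertible $\sigma$, the game is well posed exactly when $T<\tau_*$. This remains true after any subquadratic function satisfying (A1) is added to the leader's state cost.

*Case II: below quadratic growth.* Let $\sigma$ be invertible. Either impose $|u|\le\bar u$ for some $\bar u>0$, or replace the leader's terminal cost by $(1+x_1^2)^{q/2}$ with $0<q<2$. By Theorem 3, the game is well posed for every $T$. In view of Case I, the growth condition in that theorem is sharp.

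*Case III: no noise.* Let $\sigma=0$, $T\ge\tau_*$ and $|u|\le\bar u$. Start from $(T-\tau_*,0)$ and take $u(s)=-z\psi(T-s)$ with $|z|\le\bar u/5$. The follower's response gives
$$x_1(T)=-z\,\psi(\tau_*)\int_0^{\tau_*}\psi=z.$$
Each such $z$ therefore gives an equilibrium. Thus uniqueness in Theorem 3 can fail without noise, even for convex costs and bounded controls.

## VI. Conclusions

For a regular follower and nondegenerate additive noise, well-posedness of the time-consistent open-loop Stackelberg game is decided by growth at infinity. Bounded controls or a subquadratic state cost for the leader suffice. For asymptotically LQ games, the exact condition is the solvability of (17). Three extensions are not covered. Multiplicative or controlled noise destroys the Gaussian weight and the change of measure used in Appendix C. Constraints on the follower can make his response nondifferentiable. A nonregular follower may have several responses, or none.

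## Appendix A: Proof of Lemma 1

In this appendix $o(1)$ refers to convergence in probability. Put $G=\int_t^T\Gamma^\top g_i^x\,d\mu$.

By Taylor's formula and (4), the state cost changes by
$$\mathbb E_t\int_t^T(g_i^x)^\top\delta x\,d\mu+O(\gamma_\epsilon^2).$$
The interval $[t,t+\epsilon)$ contributes $o(1)\gamma_\epsilon$. We have $\|I_\epsilon\|_t\le\gamma_\epsilon$, and $\int\|(\Gamma_\epsilon-\Gamma)^\top g_i^x\|_t\,d\mu=o(1)$ by dominated convergence. The change is therefore
$$\mathbb E_t[G^\top B_i(t)I_\epsilon]+o(1)\gamma_\epsilon+O(\gamma_\epsilon^2).$$
Now $I_\epsilon$ is $\mathcal F_{t+\epsilon}$-measurable, and $\mathbb E_{t+\epsilon}G\to\mathbb E_tG$ in $L^2$. So $G$ may be replaced by $\mathbb E_tG$, with a further error $o(1)\gamma_\epsilon$.

With $\delta w=\tilde w-w$, the control cost changes by
$$\mathbb E_t\int_t^{t+\epsilon}(R_iw+\bar R_i\mathbb E_tw)^\top\delta w\,ds+q_\epsilon,$$
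where
$$q_\epsilon=\tfrac12\,\mathbb E_t\int_t^{t+\epsilon}\big(|\delta w-\mathbb E_t\delta w|^2_{R_i}+|\mathbb E_t\delta w|^2_{R_i+\bar R_i}\big)ds\in[cD_\epsilon,CD_\epsilon].$$

Put $\chi=\widehat R_i(t)w(t)+B_i(t)^\top\mathbb E_tG$. Use the Lebesgue point property, the continuity of the weights, and $\gamma_\epsilon\le\epsilon+D_\epsilon$. The total change becomes

$$\mathbb E_t\int_t^{t+\epsilon}\chi^\top\big(\tilde w(s)-w(t)\big)\,ds+q_\epsilon+o(1)(\epsilon+D_\epsilon).\tag{A.1}$$

The condition in the lemma says that $\chi^\top(z-w(t))\ge0$ for all $z\in U_i$. If it holds, the first term of (A.1) is nonnegative, and $q_\epsilon$ absorbs $o(1)D_\epsilon$ with probability tending to one. This gives the equilibrium inequality.

Conversely, take $\tilde w\equiv w(t)+\theta(z-w(t))$ with $z\in U_i$ and $\theta\in(0,1]$. Then $D_\epsilon/\epsilon\to\theta^2|z-w(t)|^2$ in probability. The equilibrium inequality and (A.1) give
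$$\theta\,\chi^\top(z-w(t))+C\theta^2|z-w(t)|^2\ge0\quad\text{a.s.}$$
Divide by $\theta$, let $\theta\downarrow0$ along a sequence, and let $z$ range over a countable dense subset of $U_i$. ∎

## Appendix B: Proof of Proposition 2

It suffices to bound $P(a)$ by a universal constant whenever $P$ is a bounded solution of (8) on $[a,T]$.

In case (a), $H\ge0$ and $\Xi_P>0$. Hence $P\ge0$ and $\Xi_P\le\Phi$, and (8) gives the bound.

In cases (b) and (c), $H(s,t)=\lambda(s-t)H_0(s)$, with $H_0$ symmetric and $0\le H_0\le CI$. Fix a unit vector $z$ and put $\xi(s)=\Xi_P(s,a)z$. By (8), $\pi:=\pi_\xi=P\xi$, so $\dot\xi=A\xi-S_2\pi$. Define
$$g(s)=e^{-\beta s}H_0(s)\xi(s),\qquad F(t)=\mathbb E_t\int_t^T\Phi(s,t)^\top g(s)\,d\mu,$$
with $F(t)=0$ for $t>T$. Variation of constants gives

$$\mathbb E_a\int_a^Tg^\top\xi\,d\mu=F(a)^\top z-\mathbb E_a\int_a^TF^\top S_2\pi\,dt.\tag{B.1}$$

We claim that $\mathbb E_a\int_a^TF^\top S_2\pi\,dt\ge0$. In case (b) this is clear, because $\pi=e^{\beta t}F$. In case (c), write $\lambda_0(\tau)=\nu([\tau,T])$ for a probability measure $\nu$ on $[0,T]$. Then, for almost every $t$,
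$$\pi(t)=e^{\beta t}\int\big[F(t)-e^{A^\top h}\,\mathbb E_tF(t+h)\big]\,\nu(dh).$$
The matrix inequality in (c) gives $e^{Ah}S_2e^{A^\top h}\le e^{\beta h}S_2$. With $\eta(t)=e^{\beta t/2}|F(t)|_{S_2}$, it follows that
$$\mathbb E_a\int_a^TF^\top S_2\pi\,dt\ge\int\mathbb E_a\int_a^T\big[\eta(t)^2-\eta(t)\eta(t+h)\big]\,dt\,\nu(dh)\ge0,$$
by the Cauchy–Schwarz inequality. This is a positivity argument of the kind used for Zames–Falb multipliers [22].

Since $g^\top\xi\ge c|g|^2$, (B.1) now yields
$$c\,\mathbb E_a\int_a^T|g|^2d\mu\le|F(a)|\le C\Big(\mathbb E_a\int_a^T|g|^2d\mu\Big)^{1/2}.$$
Hence $\mathbb E_a\int|g|^2d\mu\le C$, and $|P(a)z|=|\pi(a)|\le C$. ∎

## Appendix C: Proof of Proposition 3

Write $\langle x\rangle=(\rho^2+|x|^2)^{1/2}$ and $a'=(a-\delta)^+$. Constants may depend on the data and on $\Lambda$, but never on $a$, $\rho$ or $\delta$. We shall choose $N\ge L$ first, and then $\delta\le1/N$.

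Let $\mathfrak B$ be the set of fields on $[a',T]$ that equal the given field $\Theta$ on $[a,T]$ and satisfy $|\mathbf Y|\le N\langle x\rangle$ and $|\mathbf P|\le N$ before $a$. Call a triple of progressive processes $(x,Y,P)$ on $[t_1,T]$, with $a'\le t_1\le a$, *admissible* if:

- $x\in\mathcal S[t_1,T]$ and $dx=b(s,x,Y)\,ds+\sigma\,dW$;
- $(Y,P)(s)=\Theta(s,x(s))$ for $s\ge a$;
- $|Y(s)|\le N\langle x(s)\rangle$ and $|P(s)|\le N$ for $s<a$.

Every field in $\mathfrak B$ generates admissible triples through (13).

**Step 1: invariance.** Since $N\delta\le1$, Gronwall's inequality gives, for every admissible triple and $t\in[t_1,a]$,

$$\sup_{s\ge t}\langle x(s)\rangle\le C\Big(\langle x(t)\rangle+\sup_{s\ge t}|W(s)-W(t)|\Big),\qquad|\Xi_P|\le C,\tag{C.1}$$

with $C$ independent of $N$. So the vector part of $\mathcal G_t(x,P)$ is bounded by $C_1\langle x(t)\rangle$ and its matrix part by $C_1$, with $C_1$ independent of $N$. Thus $\mathcal T$ maps $\mathfrak B$ into itself when $N\ge C_1$.

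**Step 2: every solution is admissible.** Take a solution of (12) with $t_0<a$. We already know that $|P|\le L$ and that the solution is given by $\Theta$ on $[a,T]$. Fix $t\in[\max(a',t_0),a]$ and put $x^*=\sup_{s\ge t}\langle x(s)\rangle$. By (12), $|Y(s)|\le C\mathbb E_sx^*$ for $s\ge t$. Using (15) after time $a$, Gronwall's inequality gives
$$x^*\le C\Big(\langle x(t)\rangle+\sup_{s\ge t}|W(s)-W(t)|+\int_t^a|Y|\,ds\Big).$$
Therefore $\mathbb E_tx^*\le C\langle x(t)\rangle+C\delta\,\mathbb E_tx^*$. The left side is finite, so for small $\delta$ we obtain $|Y(t)|\le C_2\langle x(t)\rangle$.

Fix $N=\max(L,C_1,C_2)$. Every such solution is then admissible on $[\max(a',t_0),T]$.

**Step 3: comparison.** Let $(x,Y,P)$ be admissible, and let $\Theta'=(\mathbf Y',\mathbf P')\in\mathfrak B$. Put
$$\Delta(s)=|(Y,P)(s)-\Theta'(s,x(s))|,\qquad\mathcal D^2=\mathbb E_t\int_t^a\Delta^2ds.$$
We claim that

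$$\big|\mathcal G_t(x,P)-\mathcal T\Theta'(t,x(t))\big|^2\le C_3\langle x(t)\rangle^2\,\mathcal D^2.\tag{C.2}$$

First replace $P$ by $\tilde P=\mathbf P'(\cdot,x)$. By (9), (C.1) and the Cauchy–Schwarz inequality, this changes $\mathcal G_t$ by at most $C\langle x(t)\rangle\mathcal D$.

Next put
$$\theta=\sigma^{-1}\big[b(s,x,\mathbf Y'(s,x))-b(s,x,Y)\big],\qquad Z=\exp\Big(\int_t^a\theta^\top dW-\tfrac12\int_t^a|\theta|^2ds\Big).$$
Then $|\theta|\le C\Delta\le C\langle x\rangle$. On each event $\{|x(t)|\le j\}$, (C.1) shows that Novikov's condition holds on all sufficiently short subintervals. Hence $\mathbb E_tZ=1$ [21, Cor. 3.5.14].

Under $\mathbb Q=Z\cdot\mathbb P$, the process $x$ solves (13) for the field $\Theta'$ on $[t,T]$. Consequently, $\mathcal T\Theta'(t,x(t))$ is $\mathcal G_t(x,\tilde P)$ with every $\mathbb E_t$ replaced by $\mathbb E_t^{\mathbb Q}$.

Since $\sqrt Z\ge1+\frac12\log Z$,
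$$\mathbb E_t(\sqrt Z-1)^2=2-2\,\mathbb E_t\sqrt Z\le-\mathbb E_t\log Z\le C\mathcal D^2.$$
Writing $Z-1=(\sqrt Z-1)(\sqrt Z+1)$, we obtain

$$|\mathbb E_t^{\mathbb Q}F-\mathbb E_tF|\le C\mathcal D\,\big(\mathbb E_t|F|^2+\mathbb E_t^{\mathbb Q}|F|^2\big)^{1/2}\tag{C.3}$$

for every $F$ for which the right side is finite.

By (C.1), applied under each measure with its own Brownian motion, $\sup_{s\ge t}\langle x(s)\rangle$ has conditional second moment at most $C\langle x(t)\rangle^2$ under both. Taking $F=x(s)$ in (C.3) shows that the two conditional means of $x(s)$ differ by at most $C\langle x(t)\rangle\mathcal D$. The functions $\nabla f_i$ and $\nabla^2f_2$ are Lipschitz in $m$. We may therefore use the argument $m=\mathbb E_tx(s)$ under both measures, with an error of the same order.

After this replacement, each integrand in $\mathcal G_t$ is a sum of conditional expectations and products of two conditional expectations. In each term, at most one factor is unbounded, and that factor has conditional $L^2$ norm at most $C\langle x(t)\rangle$ under both measures. Applying (C.3) to one factor at a time proves (C.2).

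**Step 4: a Gaussian weight.** It remains to absorb the unbounded factor in (C.2). Put $\kappa=8C_3$ and
$$V(s,x)=\exp\big(\kappa(a-s)\langle x\rangle^2\big),\qquad a'\le s\le a.$$
Along an admissible triple, $|b|\le C\langle x\rangle$. By Itô's formula, the drift of $V(s,x(s))$ is
$$V\Big[-\kappa\langle x\rangle^2+\kappa(a-s)\big(2x^\top b+\operatorname{tr}\sigma\sigma^\top\big)+2\kappa^2(a-s)^2|\sigma^\top x|^2\Big]\le-\kappa\langle x\rangle^2V\,(1-C\delta-C\kappa\delta^2).$$
Choose $\delta$ so small that the last factor is at least $1/2$. This choice does not involve $\rho$. Localization and $V\ge0$ give
$$\mathbb E_t\int_t^a\langle x(s)\rangle^2V(s,x(s))\,ds\le\frac2\kappa V(t,x(t)).$$
Combining this with (C.2), for every constant $\eta\ge0$,

$$\Delta^2\le\eta\langle x\rangle^2V\ \text{ on }[t,a]\quad\Longrightarrow\quad\big|\mathcal G_t(x,P)-\mathcal T\Theta'(t,x(t))\big|^2\le\frac\eta4\langle x(t)\rangle^2V(t,x(t)).\tag{C.4}$$

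**Step 5: conclusion.** The set $\mathfrak B$ is complete and has finite diameter for the metric
$$\sup_{a'\le t<a,\ x\in\mathbb R^n}\frac{|\Theta'(t,x)-\Theta''(t,x)|}{\langle x\rangle V(t,x)^{1/2}}.$$
Apply (C.4) to the triples generated by $\Theta''$. This shows that $\mathcal T$ is a contraction with constant $1/2$. Let $\Theta'$ be its fixed point.

Finally, take any solution of (12) with $t_0<a$. It is admissible by Step 2, so $\Delta^2\le\eta\langle x\rangle^2V$ for some finite $\eta$. For this solution, the quantity estimated in (C.4) is $\Delta(t)^2$ itself. We may therefore replace $\eta$ by $\eta/4$ repeatedly, and $\Delta=0$. Thus $\Theta'$ is a decoupling field on $[a',T]$. ∎

## Appendix D: Proof of Lemma 3

For $\ell\ge1$, define
$$e_\ell(t)=\sup_{s\in[t,T],\ |x|\ge\ell}\Big\{\frac{|\mathbf y(s,x)-K_1(s)x|+|\mathbf p(s,x)-K_2(s)x|}{|x|}+|\mathbf P(s,x)-K_0(s)|\Big\}.$$
These functions are uniformly bounded and are nonincreasing in $t$ and in $\ell$. We must show that $e_\infty=\lim_\ell e_\ell$ vanishes. Constants below may depend on the field and on the $K_j$, but not on $\ell,t,x$.

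Let $|x|\ge1$, $X=X^{t,x}$, $P=\mathbf P(\cdot,X)$ and $\bar x(s)=\Psi(s,t)x$. Then $c|x|\le|\bar x(s)|\le C|x|$ and $\mathbb E\sup|X|\le C|x|$. By (16), the drift of $X$ differs from $(A-S_1K_1-S_2K_2)X$ by at most $C(e_\ell(s)|X|+\ell)$. Hence

$$\mathbb E|X(s)-\bar x(s)|\le C\vartheta|x|,\qquad\vartheta:=\int_t^Te_\ell\,dr+\frac{\ell}{|x|}.\tag{D.1}$$

For $|x|\ge2\ell/c$, the inequalities of Markov and Jensen give

$$\mathbb P(|X(s)|<\ell)+\mathbf 1_{\{|\mathbb EX(s)|<\ell\}}\le C\vartheta.\tag{D.2}$$

It follows that $\mathbb E|P(s)-K_0(s)|\le e_\ell(s)+C\vartheta$. By (9),

$$\mathbb E|\Xi_P(s,t)-\Xi(s,t)|\le C\vartheta.\tag{D.3}$$

Now use $\Theta(t,x)=\mathcal G_t(X,P)$. In the formulas for $\mathbf p$ and $\mathbf y$, first replace the arguments $(X,\mathbb EX)$ of $\nabla f_i$ by $(\bar x,\bar x)$, and then replace $\Xi_P$ by $\Xi$. By (D.1) and (D.3), the total error is at most $C\vartheta|x|$. By (A3) and (17), the resulting expressions are
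$$\int_t^T\Phi^\top k_2(s,t,\bar x,\bar x)\,d\mu=K_2(t)x+o(|x|),\qquad\int_t^T\Xi^\top k_1(s,t,\bar x,\bar x)\,d\mu=K_1(t)x+o(|x|).$$

In the formula for $\mathbf P$, replace $\Xi_P$ by $\Xi$, with error at most $C\vartheta$. This leaves
$$\int_t^T\Phi^\top\,\mathbb E\big[(\partial_xk_2+\partial_mk_2)(s,t,X(s),\mathbb EX(s))\big]\,\Xi\,d\mu.$$
By (A3) and (D.2), this differs from $K_0(t)$ by at most $C\vartheta+\omega(\ell)$, where $\omega(\ell)\to0$ as $\ell\to\infty$.

All these estimates are uniform in the starting time. Letting $|x|\to\infty$ with $\ell$ fixed gives
$$e_\infty(t)\le C\int_t^Te_\ell\,dr+\omega(\ell).$$
Letting $\ell\to\infty$ gives $e_\infty(t)\le C\int_t^Te_\infty\,dr$, and Gronwall's inequality yields $e_\infty=0$. ∎
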